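\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eiid}{\mathbb E_{\mathrm{iid}}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\exc}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Cl}{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
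\newtheorem{assumption}{Assumption}

\title{Ridge regression with random design under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Mourtada and Rosasco bounded the expected error of ridge regression, for a well-specified model with covariates of norm at most $R$, without any logarithmic factor.
  We show how far their assumption of $n$ independent observations can be weakened.
  At the regularization level $\lambda = R^2/n$, their bound holds up to a factor $1+o(1)$ for all $k$-wise independent samples if $k \gtrsim \sqrt{\log n}\,(\log\log n)^{3/2}$.
  If $k = o(\sqrt{\log n})$, the error can exceed this bound by an unbounded factor, even when $\lambda$ is tuned by an oracle.
  When $\mu = \lambda n/R^2$ lies between $\log n$ and $n$, the required $k$ is $\sqrt{\log n/\log \mu}$ up to constants.
  By contrast, Rudelson's inequality requires $k \geq (\log n)^{1-o(1)}$.
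\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a pair $(X,Y)$ with values in $\R^d \times \R$ and law $P$, and the task of predicting $Y$ linearly from $X$.
A parameter $\theta \in \R^d$ has risk $L(\theta) = \E[(Y - \ip{\theta}{X})^2]$ and excess risk $\exc(\theta) = L(\theta) - L(\theta^*)$, where $\theta^*$ minimizes $L$.
From observations $Z_i = (X_i,Y_i)$, $1 \leq i \leq n$, the ridge estimator with parameter $\lambda > 0$ is computed as
\begin{equation*}
  \wh\theta_\lambda = (\wh\Sigma_n + \lambda)^{-1} \frac 1n \sum_{i=1}^n Y_i X_i \, ,
  \qquad
  \wh\Sigma_n = \frac 1n \sum_{i=1}^n X_i X_i^\top \, .
\end{equation*}
With $\Sigma = \E[XX^\top]$, define the approximation error and the effective dimension by
\begin{equation*}
  \A_\lambda = \inf_{\theta \in \R^d} \big\{ \exc(\theta) + \lambda \norm{\theta}^2 \big\} \, ,
  \qquad
  d_\lambda = \tr[(\Sigma+\lambda)^{-1}\Sigma] \, .
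\end{equation*}
Suppose that the model is well-specified, that the noise variance is at most $\sigma^2$, and that $\norm{X} \leq R$.
For an i.i.d.\ sample, Mourtada and Rosasco~\cite[Theorem~1]{mourtada2022elementary} proved that for all $\lambda>0$,
\begin{equation}
  \label{eq:mr}
  \E[\exc(\wh\theta_\lambda)]
  \leq \Big(1 + \frac{R^2}{\lambda n}\Big)^2 \A_\lambda + \Big(1 + \frac{R^2}{\lambda n}\Big) \frac{\sigma^2 d_\lambda}{n} \, .
\end{equation}
The prefactors stay bounded down to $\lambda = R^2/n$.
Analyses based on Rudelson's inequality~\cite{rudelson1999random} need $\lambda$ to be larger by a logarithmic factor.

The two approaches use independence differently.
Call the sample \emph{$k$-wise independent} if any $k$ or fewer of the $Z_i$ are i.i.d.\ with law $P$.
Rudelson's inequality follows from moments of order $\log n$, so it only needs $k$ of that order.
The proof of~\eqref{eq:mr} swaps a training point with an independent test point, which involves the joint law of the whole sample.
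One might therefore expect that removing the logarithm takes more independence than matrix concentration does.

We show that it takes much less.
Under the assumptions above, the order of independence needed for~\eqref{eq:mr} to hold within a constant factor at $\lambda = R^2/n$ is
\begin{equation*}
  k = (\log n)^{1/2+o(1)} \, .
\end{equation*}
Sufficiency is Theorem~\ref{thm:upper} and necessity is Theorem~\ref{thm:lower}.
At this value of $\lambda$ they differ by a factor $(\log\log n)^{3/2}$, while they match up to constants for $R^2 (\log n)/n \leq \lambda \leq R^2$ (Corollary~\ref{cor:threshold}).
With so little independence, $\wh\Sigma_n$ may vanish in a direction whose variance exceeds $R^2/n$ by more than any power of $\log n$ (Proposition~\ref{prop:rudelson}).
Thus~\eqref{eq:mr} extends to samples for which the conclusion of Rudelson's inequality is false.

\paragraph*{Notation.}
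We write $[n] = \{1,\dots,n\}$, and identify a scalar with that multiple of the identity matrix.
The positive semi-definite order is denoted $\mleq$, and $\norm{v}_A^2 = \ip{Av}{v}$ for $A \mgeq 0$.
Expectation under an i.i.d.\ sample is denoted $\Eiid$.
The letters $c, C$ stand for positive universal constants, which may change from line to line unless they carry an index.

\section{Risk bound under limited independence}
\label{sec:upper}

\paragraph*{Assumptions.}
The conditions on $P$ are those of~\cite{mourtada2022elementary}.

\begin{assumption}
  \label{ass:wellspec}
  For some $\theta^* \in \R^d$ and $\sigma \geq 0$, one has $\E[Y|X] = \ip{\theta^*}{X}$ and $\mathrm{Var}(Y|X) \leq \sigma^2$.
\end{assumption}

\begin{assumption}
  \label{ass:bounded}
  For some $R>0$, one has $\norm{X} \leq R$ almost surely.
\end{assumption}

Only the pairs $Z_i$ are assumed $k$-wise independent.
In particular, the errors need not be centered or uncorrelated given the entire design.
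In all lemmas and proofs we rescale $X$ so that $R = 1$, and we set
\begin{equation*}
  \mu = \lambda n \, , \qquad W = n \wh\Sigma_n \, , \qquad M = n\Sigma + \mu \, , \qquad \B_\lambda = \A_\lambda + \frac{\sigma^2 d_\lambda}{n} \, .
\end{equation*}
Throughout this section, $\mu \geq 1$.
Recall that $\exc(\theta) = \norm{\theta - \theta^*}_\Sigma^2$.

We will approximate $\wh\theta_\lambda$ by a sum of functions of fewer than $k/2$ observations each.
The expected risk of such a sum is the same for all $k$-wise independent samples.
The approximation solves the normal equations up to an error $\exp(-ck/\log^3 k)$, and inverting $W+\mu$ amplifies this error by about $n^{C/k}$.
These two factors balance when $k$ is close to $\sqrt{\log n}$.

\paragraph*{Leaving out several observations.}
The main step is deterministic.
Fix $x_1,\dots,x_N$ in the unit ball of $\R^d$, and $y_1,\dots,y_N \in \R$.
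For $J \subset [N]$ with complement $J^c$, let
\begin{equation*}
  W_J = \sum_{i \in J} x_i x_i^\top \, , \qquad K_J = W_{J^c} + \mu \, , \qquad \theta^J = K_J^{-1} \sum_{i \notin J} y_i x_i \, .
\end{equation*}
So $\theta^J$ is the ridge estimator computed without the observations in $J$.
Its iterated differences and their total size are
\begin{equation*}
  \psi_I = \sum_{J \subset I} (-1)^{|I \setminus J|} \theta^J \, ,
  \qquad
  T_\ell = \sum_{|I| = \ell} \norm{\psi_I}_{K_I}^2 \, .
\end{equation*}

\begin{lemma}[Leave-$\ell$-out inequality]
  \label{lem:leave-out}
  We have $T_1 = \sum_{i} (y_i - \ip{\theta^\emptyset}{x_i})^2 \ip{K_{\{i\}}^{-1} x_i}{x_i}$.
  For $\ell \geq 2$,
  \begin{equation}
    \label{eq:leave-out}
    T_\ell \leq \frac{\ell}{\mu} \, T_{\ell-1}
    \qquad \text{and} \qquad
    T_\ell \leq \big( C \log^3(e\ell) \big)^\ell \, T_1 \, .
  \end{equation}
\end{lemma}

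For $\mu = 1$, iterating the first inequality only gives $T_\ell \leq \ell!\,T_1$.
The second one removes most of this factorial, and is what yields the exponent $1/2$.

\begin{proof}
  \emph{Step 1: a recursion.}
  For $J \subset I$,
  \begin{equation*}
    K_I \theta^J = \sum_{i \notin J} y_i x_i - \sum_{i \in I \setminus J} \ip{x_i}{\theta^J} x_i \, .
  \end{equation*}
  Take the alternating sum over $J$.
  For $I = \{i\}$ this gives $K_I \psi_I = (\ip{x_i}{\theta^\emptyset} - y_i) x_i$, whence the formula for $T_1$.
  For $|I| \geq 2$ the first sum cancels, because it is affine in the indicator of $J$, and we get
  \begin{equation}
    \label{eq:recursion}
    \psi_I = K_I^{-1} \sum_{i \in I} \ip{x_i}{\psi_{I \setminus \{i\}}} x_i \, .
  \end{equation}
  We will use two elementary facts, valid for all scalars $\alpha_i$ and vectors $v$:
  \begin{equation}
    \label{eq:two-facts}
    W_A \mleq \beta K_J \ \Longrightarrow \ \Big\| K_J^{-1} \sum_{i \in A} \alpha_i x_i \Big\|_{K_J}^2 \leq \beta \sum_{i \in A} \alpha_i^2 \, ,
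    \qquad \text{and} \qquad
    \sum_{i \notin J} \ip{x_i}{v}^2 \leq \norm{v}_{K_J}^2 \, .
  \end{equation}
  Since $W_I \mleq |I| \mleq (|I|/\mu) K_I$, they imply the first inequality in~\eqref{eq:leave-out}.

  \emph{Step 2: clusters.}
  Fix $\ell \geq 2$ and let $\Lambda = \log(e\ell)$.
  For $F \subset [N]$, put $G_F = W_{F^c} + \Lambda^2$.
  Call a nonempty set $B \subset F^c$ an \emph{$F$-cluster} if there is $v$ with $\norm{v}_{G_F} = 1$ such that
  \begin{equation*}
    \ip{x_i}{v}^2 \geq \frac{1}{2\Lambda |B|} \quad \text{for all } i \in B \, .
  \end{equation*}
  Clusters have the following two properties.
  \begin{enumerate}
  \item[(a)] If $A \subset F^c$ has at most $\ell$ elements and contains no $F$-cluster, then $W_A \mleq G_F/2$.
  \item[(b)] A set $I$ of size $\ell$ contains at most $(18 e^7 \Lambda)^b$ $F$-clusters of size $b$.
  \end{enumerate}
  For (a), let $\norm{v}_{G_F} = 1$.
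  The $j$-th largest of the numbers $\ip{x_i}{v}^2$, $i \in A$, is less than $1/(2\Lambda j)$, and $\sum_{j \leq \ell} 1/j \leq \Lambda$.

  For (b), let $a_i = G_F^{-1/2} x_i$, so that $\norm{a_i}^2 \leq \Lambda^{-2}$ and $\sum_{i \notin F} a_i a_i^\top \mleq 1$.
  Let $\gamma = (2\Lambda b)^{-1/2}$.
  Given an $F$-cluster $B \subset I$ of size $b$, there are a unit vector $w_*$ and signs $s_i$ with $s_i \ip{a_i}{w_*} \geq \gamma$ for $i \in B$.
  Run the perceptron algorithm: start from $w = 0$ and, as long as some $i \in B$ has $s_i \ip{a_i}{w} < \Lambda^{-2}$, add $s_i a_i$ to $w$.
  After $u$ updates, $\ip{w}{w_*} \geq u\gamma$ and $\norm{w}^2 \leq 3u\Lambda^{-2}$.
  Hence the algorithm stops after at most $3/(\Lambda\gamma)^2 = 6b/\Lambda$ updates.
  At that point $B$ is contained in
  \begin{equation*}
    \big\{ i \notin F : |\ip{a_i}{w}| \geq \Lambda^{-2} \big\} \, ,
  \end{equation*}
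  a set of size at most $\Lambda^4 \norm{w}^2 \leq 18 \Lambda b$.
  As $B$ varies, the final vector $w$ takes at most $(2\ell+1)^{6b/\Lambda} \leq e^{6b}$ values.
  Each value leaves at most $(18 e \Lambda)^b$ possibilities for $B$, which proves (b).

  \emph{Step 3: grouping the orders of removal.}
  For a sequence $\pi$ of distinct indices, define $\varphi_\pi$ by $\varphi_{(i)} = \psi_{\{i\}}$ and $\varphi_{(\pi,i)} = \ip{x_i}{\varphi_\pi} K_J^{-1} x_i$, where $J$ is the set of entries of $(\pi,i)$.
  By~\eqref{eq:recursion}, $\psi_I$ is the sum of $\varphi_\pi$ over all orderings $\pi$ of $I$.

  To each sequence of length at most $\ell$ we attach a list of time-stamped clusters.
  The list starts empty, and $F$ denotes the union of the sets currently in it.
  At time $t$, let $J$ be the set of the first $t$ entries of the sequence.
  As long as $J \setminus F$ contains an $F$-cluster, take the first one $B$ in a fixed ordering of the subsets of $[N]$, append $(B,t)$ to the list, and update $F$.

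  Put two sequences in the same \emph{class} if they have the same set of entries and the same list.
  For a class $\Cl$ with set of entries $J(\Cl)$, let $\Phi_\Cl = \sum_{\pi \in \Cl} \varphi_\pi$, and set
  \begin{equation*}
    V_t = \sum_{\Cl \,:\, |J(\Cl)| = t} \norm{\Phi_\Cl}_{K_{J(\Cl)}}^2 \, , \qquad \text{so that } V_1 = T_1 \, .
  \end{equation*}
  Consider a class $\Cl$ with $J = J(\Cl)$ of size $t$, where $2 \leq t \leq \ell$.
  Let $F$ be the union of its clusters with stamp less than $t$, and let $A = J \setminus F$.
  Every sequence in $\Cl$ ends with an element of $A$.
  The clusters with stamp $t$ are determined by $J$ and the earlier part of the list.
  Therefore, for $i \in A$, the set $\Cl_i = \{\pi : (\pi,i) \in \Cl\}$ is either empty or an entire class, and
  \begin{equation*}
    \Phi_\Cl = K_J^{-1} \sum_{i \in A} \ip{x_i}{\Phi_{\Cl_i}} x_i \, ,
  \end{equation*}
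  with the convention $\Phi_\emptyset = 0$.
  Choose one $i$ with $\Cl_i \neq \emptyset$.
  By construction $A \setminus \{i\}$ contains no $F$-cluster, so (a) gives $W_A \mleq 1 + (W_A + W_{J^c} + \Lambda^2)/2$.
  It follows that
  \begin{equation*}
    W_A \mleq W_{J^c} + \Lambda^2 + 2 \mleq 3\Lambda^2 K_J \, .
  \end{equation*}
  Each pair $(\Cl', i)$ with $|J(\Cl')| = t-1$ and $i \notin J(\Cl')$ equals $(\Cl_i,i)$ for exactly one class $\Cl$.
  Thus~\eqref{eq:two-facts} gives $V_t \leq 3\Lambda^2 V_{t-1}$.

  It remains to count the classes with a given set of entries $I$ of size $\ell$.
  The clusters in a list are disjoint, so there are at most $2^\ell$ choices for the sequence of their sizes.
  There are then at most $4^\ell$ choices for the nondecreasing sequence of stamps.
  Applying (b) to each cluster in turn, there are at most $(18e^7\Lambda)^\ell$ choices for the clusters themselves.
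  Since $\psi_I$ is the sum of $\Phi_\Cl$ over these classes, the Cauchy--Schwarz inequality yields
  \begin{equation*}
    T_\ell \leq (144 e^7 \Lambda)^\ell \, V_\ell \leq (432 e^7 \Lambda^3)^\ell \, T_1 \, . \qedhere
  \end{equation*}
\end{proof}

\paragraph*{Low-degree approximation.}
A function of the sample has \emph{degree at most $j$} if it is a finite sum of square-integrable functions, each involving at most $j$ observations.
View $f = \wh\theta_\lambda$ as a function of an i.i.d.\ sample, and let $f = f_0 + \dots + f_n$ be its Hoeffding decomposition (see Appendix~\ref{sec:appendix}).
An exchange with a test point, as in~\cite{mourtada2022elementary}, turns Lemma~\ref{lem:leave-out} into a bound on the tail of this decomposition.

\begin{lemma}
  \label{lem:tail}
  Under Assumptions~\ref{ass:wellspec} and~\ref{ass:bounded}, for $1 \leq r \leq n$,
  \begin{equation}
    \label{eq:tail}
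    \sum_{j \geq r} \Eiid \norm{f_j}_M^2 \leq \tau_r \cdot n \B_\lambda
  \end{equation}
  holds with $\tau_r = 16 (r+1)^2\, r!\, \mu^{1-r}$.
  If $r \geq C$, it also holds with $\tau_r = \exp(-cr/\log^3 r)$.
\end{lemma}

\begin{proof}
  Apply the preceding definitions to $N = n+1$ i.i.d.\ observations, with the same $\mu$, so that $f = \theta^{\{N\}}$.
  We first bound $\E T_1$.
  Let $h_i = \ip{K_\emptyset^{-1} X_i}{X_i}$.
  Since $K_{\{i\}} \mgeq 1$ and $K_\emptyset \mleq 2 K_{\{i\}}$, we have $\ip{K_{\{i\}}^{-1} X_i}{X_i} \leq \min(1, 2h_i)$.
  The vector of residuals is the image of $(Y_i)_{i \leq N}$ by a matrix of norm at most $1$ that depends only on the design.
  Given the design, the $i$-th residual therefore has variance at most $\sigma^2$, and its mean $\rho_i$ is the residual of the noiseless problem.
  By optimality of the noiseless fit,
  \begin{equation*}
    \sum_{i \leq N} \rho_i^2 \leq \sum_{i \leq N} \ip{\theta - \theta^*}{X_i}^2 + \mu \norm{\theta}^2 \quad \text{for every } \theta \, ,
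  \end{equation*}
  so $\E \sum_i \rho_i^2 \leq N \A_\lambda$.
  By concavity of $A \mapsto \tr[A(A+\mu)^{-1}]$, we also have $\E \sum_i h_i \leq \tr[N\Sigma(N\Sigma+\mu)^{-1}] \leq 2 d_\lambda$.
  Hence
  \begin{equation}
    \label{eq:T1}
    \E T_1 \leq N \A_\lambda + 4\sigma^2 d_\lambda \leq 4 n \B_\lambda \, .
  \end{equation}

  Now let $I \subset [n]$ have size $\ell \geq 1$, and set
  \begin{equation*}
    D_I = \sum_{J \subset I} (-1)^{|I \setminus J|} \theta^{J \cup \{N\}} = \psi_I + \psi_{I \cup \{N\}} \, .
  \end{equation*}
  Let $\E_i$ denote integration over $Z_i$.
  The orthogonal projection $\prod_{i \in I}(1 - \E_i)$ cancels all terms with $J \neq \emptyset$, so it takes the same value on $D_I$ and $f$, up to sign.
  By~\eqref{eq:hoeffding}, $\sum_j \binom{j}{\ell} \E\norm{f_j}_M^2 \leq \sum_{I} \E\norm{D_I}_M^2$.
  Since $D_I$ is independent of $X_N$,
  \begin{align*}
    \E\norm{D_I}_M^2
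    &= n \E \ip{X_N}{D_I}^2 + \mu \E\norm{D_I}^2 \\
    &\leq 2 N \E \ip{X_N}{\psi_I}^2 + 2\mu \E\norm{\psi_I}^2 + 2 N \mu \E\norm{\psi_{I \cup \{N\}}}^2 \, ,
  \end{align*}
  where we used $n + \mu \leq N\mu$.
  Sum over $I \subset [n]$ of size $\ell$.
  By exchangeability, the first and third terms contribute respectively
  \begin{equation*}
    2\, \E \sum_{I \subset [N], \, |I| = \ell} \ \sum_{i \notin I} \ip{X_i}{\psi_I}^2
    \qquad \text{and} \qquad
    2 (\ell+1) \mu \, \E \sum_{I \subset [N], \, |I| = \ell+1} \norm{\psi_I}^2 \, .
  \end{equation*}
  Consequently,
  \begin{equation}
    \label{eq:binomial}
    \sum_j \binom{j}{\ell} \E\norm{f_j}_M^2 \leq 2 \E T_\ell + 2(\ell+1) \E T_{\ell+1} \, .
  \end{equation}
  Taking $\ell = r$, the first inequality of~\eqref{eq:leave-out} and~\eqref{eq:T1} give the first value of $\tau_r$.
  By the second inequality of~\eqref{eq:leave-out}, the right-hand side of~\eqref{eq:binomial} is at most $(C_1 \log^3(e\ell))^\ell \, n\B_\lambda$, for some $C_1 \geq 1$.
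  Moreover $\binom{j}{\ell} \geq (r/\ell)^\ell$ when $j \geq r \geq \ell$.
  The choice $\ell = \lfloor r/(e C_1 \log^3(er)) \rfloor$, which is positive for large $r$, bounds the tail by $e^{-\ell} n\B_\lambda$.
\end{proof}

Closeness to $f$ under the i.i.d.\ law does not carry over directly to another law.
We therefore consider the error in the normal equations, which has low degree itself.

\begin{lemma}
  \label{lem:normal}
  Let $1 \leq r < n$, let $p = f_0 + \dots + f_{r-1}$, and let $\eta = (W+\mu) p - \sum_{i=1}^n Y_i X_i$.
  Then $\eta$ has degree at most $r$, and~\eqref{eq:tail} implies that
  \begin{equation*}
    \Eiid \norm{\eta}_{M^{-1}}^2 \leq 4 (r+2)^2 \, \tau_r \cdot n\B_\lambda \, .
  \end{equation*}
\end{lemma}

\begin{proof}
  Multiplication by $W+\mu$ raises the degree by at most one, which gives the first claim.
  Suppose now that the sample is i.i.d., and let $g$ have degree at most $j$.
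  We have $\ip{X_i}{g}^2 \leq 2\ip{X_i}{\E_i g}^2 + 2\norm{g - \E_i g}^2$ and $\E \ip{X_i}{\E_i g}^2 \leq \E\norm{g}_\Sigma^2$.
  Summing over $i$ and using~\eqref{eq:hoeffding} with $\ell = 1$,
  \begin{equation}
    \label{eq:form}
    \E\norm{g}_{W+\mu}^2 \leq 2n \E\norm{g}_\Sigma^2 + (2j+\mu) \E\norm{g}^2 \leq 2(j+1) \E\norm{g}_M^2 \, .
  \end{equation}
  Take $g = M^{-1}\eta$.
  Since $\eta = (W+\mu)(p-f)$ and $(W+\mu) g$ has degree at most $r+1$,
  \begin{equation*}
    \E\norm{\eta}_{M^{-1}}^2
    = - \E \ip{(W+\mu) g}{f_r + f_{r+1}}
    \leq 2(r+2) \big( \E\norm{g}_M^2 \big)^{1/2} \big( \E\norm{f_r + f_{r+1}}_M^2 \big)^{1/2} \, ,
  \end{equation*}
  by the Cauchy--Schwarz inequality and~\eqref{eq:form}.
  The result follows because $\norm{g}_M = \norm{\eta}_{M^{-1}}$.
\end{proof}

\paragraph*{Passing to $k$-wise independent samples.}
To invert $W + \mu$, a crude lower bound on $W$ is enough.

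\begin{lemma}
  \label{lem:crude}
  Let $n \geq 2$, $r \geq 1$ and $t = 16 e r\, n^{6/r}$.
  Let $\Omega$ be the event that $M \mleq 2t (W+\mu)$.
  If Assumption~\ref{ass:bounded} holds and the sample is $(2r+1)$-wise independent, then for every $i \in [n]$ and every integrable $h \geq 0$,
  \begin{equation*}
    \E[ h(Z_i) \mathbf 1_{\Omega^c} ] \leq n^{-5} \, \E[h(Z_i)] \, .
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $S = (n-1)\Sigma$ and $\Delta = (S+t)^{-1/2} \big( \sum_{j \neq i} X_j X_j^\top - S \big) (S+t)^{-1/2}$.
  If $\opnorm{\Delta} \leq 1/2$, then $S \mleq 2W + t$, so $M \mleq 2W + t + 1 + \mu$ and $\Omega$ holds.
  Thus $\mathbf 1_{\Omega^c} \leq 4^r \tr(\Delta^{2r})$.
  The product $h(Z_i) \tr(\Delta^{2r})$ expands into terms that involve at most $2r+1$ observations, so its expectation is $\E[h(Z_i)] \cdot \Eiid \tr(\Delta^{2r})$.
  By Lemma~\ref{lem:trace}, $4^r \Eiid \tr(\Delta^{2r}) \leq n (16er/t)^r = n^{-5}$.
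\end{proof}

Combining the last three lemmas gives the upper bound.

\begin{theorem}
  \label{thm:upper}
  Let Assumptions~\ref{ass:wellspec} and~\ref{ass:bounded} hold, let $n \geq 3$, and let $\mu = \lambda n/R^2 \geq 1$.
  Suppose that the sample is $k$-wise independent, and that one of the following holds:
  \begin{enumerate}
  \item[(i)] $k \geq C \sqrt{\log n} \, (\log\log n)^{3/2}$;
  \item[(ii)] $\log n \leq \mu \leq n$ and $k \geq C \sqrt{\log n / \log \mu}$.
  \end{enumerate}
  Then
  \begin{equation}
    \label{eq:upper}
    \E[\exc(\wh\theta_\lambda)] \leq \Eiid[\exc(\wh\theta_\lambda)] + \frac{1}{\log n} \Big( \A_\lambda + \frac{\sigma^2 d_\lambda}{n} \Big) \, .
  \end{equation}
  In particular,~\eqref{eq:mr} holds with its right-hand side multiplied by $1 + 1/\log n$.
\end{theorem}

\begin{proof}
  We may assume that $n$ exceeds any given universal constant: for smaller $n$, a large $C$ forces $k \geq n$, and the sample is i.i.d.
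  Let $r \geq 1$ satisfy $2r+1 \leq \min(k,n)$, and let $p, \eta, t, \Omega$ be as in Lemmas~\ref{lem:normal} and~\ref{lem:crude}.

  We begin with $\Omega^c$.
  Let $\theta_\lambda = (\Sigma+\lambda)^{-1}\Sigma\theta^*$, which attains $\A_\lambda$, and let $g_i = (Y_i - \ip{\theta_\lambda}{X_i}) X_i - \lambda\theta_\lambda$.
  Then $(W+\mu)(\wh\theta_\lambda - \theta_\lambda) = \sum_i g_i$.
  Since $g_i$ is centered and $\norm{X}_{M^{-1}} \leq 1$,
  \begin{equation*}
    \E\norm{g_i}_{M^{-1}}^2
    \leq \E\big[ (Y - \ip{\theta_\lambda}{X})^2 \norm{X}_{M^{-1}}^2 \big]
    \leq \frac{\sigma^2 d_\lambda}{n} + \exc(\theta_\lambda) \leq \B_\lambda \, .
  \end{equation*}
  The inequality $M \mleq (n+1)(W+\mu)$ always holds, and it gives
  \begin{equation*}
    \exc(\wh\theta_\lambda)
    \leq 2\exc(\theta_\lambda) + \frac 2n \norm{\wh\theta_\lambda - \theta_\lambda}_M^2
    \leq 2\B_\lambda + 2(n+1)^2 \sum_{i=1}^n \norm{g_i}_{M^{-1}}^2 \, .
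  \end{equation*}
  By Lemma~\ref{lem:crude}, $\E[\exc(\wh\theta_\lambda) \mathbf 1_{\Omega^c}] \leq 10 n^{-2} \B_\lambda$.

  On $\Omega$, the identity $p - \wh\theta_\lambda = (W+\mu)^{-1}\eta$ gives $\norm{p - \wh\theta_\lambda}_M \leq 2t \norm{\eta}_{M^{-1}}$.
  Both $\exc(p)$ and $\norm{\eta}_{M^{-1}}^2$ are sums of terms that involve at most $2r$ observations, so their expectations are the same as for an i.i.d.\ sample.
  By the triangle inequality and Lemmas~\ref{lem:tail} and~\ref{lem:normal},
  \begin{align*}
    \big( \E[\exc(\wh\theta_\lambda) \mathbf 1_\Omega] \big)^{1/2}
    &\leq \big( \Eiid \exc(p) \big)^{1/2} + 2t \big( n^{-1} \Eiid\norm{\eta}_{M^{-1}}^2 \big)^{1/2} \\
    &\leq \big( \Eiid \exc(\wh\theta_\lambda) \big)^{1/2} + \delta \, \B_\lambda^{1/2} \, ,
  \end{align*}
  where $\delta = (1 + 4t(r+2)) \sqrt{\tau_r} \leq C r^2 n^{6/r} \sqrt{\tau_r}$.
  Also, $\Eiid \exc(\wh\theta_\lambda) \leq 4\B_\lambda$ by~\eqref{eq:mr}.
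  Hence
  \begin{equation*}
    \E[\exc(\wh\theta_\lambda)] \leq \Eiid[\exc(\wh\theta_\lambda)] + (4\delta + \delta^2 + 10 n^{-2}) \B_\lambda \, ,
  \end{equation*}
  and it suffices to choose $r$ so that $\delta \leq C/\log^2 n$.

  In case (i), take $r = \lceil C_2 \sqrt{\log n}\,(\log\log n)^{3/2} \rceil$, and let $u = \sqrt{\log n}/(\log\log n)^{3/2}$.
  For large $n$ we have $\log r \leq \log\log n$, so the second value of $\tau_r$ gives
  \begin{equation*}
    \delta \leq C r^2 \exp\big( 6u/C_2 - c\, C_2 u/2 \big) \leq C r^2 e^{-u}
  \end{equation*}
  once $C_2$ is large enough.
  This is $o(1/\log^2 n)$.

  In case (ii), take $r = \lceil 32 \sqrt{\log n/\log\mu} \rceil \geq 32$.
  Then $n^{6/r} \leq \mu^{r/8}$, and $r \leq \sqrt{\mu}$ for large $n$.
  The first value of $\tau_r$ is then at most $64\mu^{2-r/2}$.
  So $\delta \leq C\mu^{2-r/8} \leq C\mu^{-2} \leq C/\log^2 n$.

  In both cases, $2r+1 \leq \min(k,n)$ when $n$ and the constant in the statement are large enough.
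\end{proof}

\section{Lower bound}
\label{sec:lower}

The example has two ingredients.
The first is a coordinate of large variance that is missing from the sample.
On its own this does little harm, because the missing coordinate is random while $\theta^*$ is fixed.
The second is a chain of $k+1$ observations that leads the estimator from the support of $\theta^*$ to that very coordinate.
Since $k$ grows with $n$, we need all losses to be at most exponential in $k$.

The first lemma is a rough form of estimates in~\cite{peled2011maximal}.
We include a short proof.

\begin{lemma}[A missing coordinate]
  \label{lem:missing}
  Let $k, h \geq 1$ be integers, $s = (k+1)^2 h^2$ and $n \geq 4s$.
  There is an exchangeable, $k$-wise independent sequence $\xi \in \{0,1\}^n$ with $\P(\xi_i = 1) = s/n$ and $\P(\xi = 0) \geq (1000\sqrt s)^{-k}$.
\end{lemma}

\begin{proof}
  Let $b$ be the binomial law with parameters $n$ and $s/n$.
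  It is enough to find a law on $\{0,\dots,n\}$ with the same first $k$ moments as $b$ and the required mass at $0$.
  Indeed, draw a number from this law and place that many ones at uniformly random positions.
  The probability that $j \leq k$ given bits all equal $1$ depends only on the $j$-th factorial moment, so it equals $(s/n)^j$.

  The integer $s$ is a mode of $b$, so Chebyshev's inequality gives $b(s) \geq 3/(16\sqrt s)$.
  For integers $s \leq x < s + \sqrt s$,
  \begin{equation*}
    \frac{b(x)}{b(x+1)} = \frac{x+1}{s} \cdot \frac{n-s}{n-x} \leq \Big( 1 + \frac{1}{\sqrt s} \Big)^2 \, ,
  \end{equation*}
  so $b(x) \geq 3e^{-2}/(16\sqrt s) \geq 1/(40\sqrt s)$ on this range.
  Split the range into $h$ arithmetic progressions $x_0 < \dots < x_k$ of step $h$.
  On each of them, Lagrange interpolation gives $g(0) = \sum_j w_{x_j} g(x_j)$ for all polynomials $g$ of degree at most $k$, where
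  \begin{equation*}
    |w_{x_j}| \leq \frac{(2s)^k}{h^k j! (k-j)!} \leq \frac{(4(k+1)\sqrt s)^k}{k!} \leq (4e\sqrt s)^k \, .
  \end{equation*}
  The signed measure $\delta_0 - h^{-1} \sum_x w_x \delta_x$, with the sum taken over the whole range, thus vanishes on these polynomials.
  Add it to $b$ with coefficient $(4e\sqrt s)^{-k}/(40(k+1))$.
  The result is nonnegative, and this coefficient is at least $(1000\sqrt s)^{-k}$.
\end{proof}

For the second lemma, let $m = k+1$ and let $D \geq 1$ be an integer with $n \geq 4mD$.
Consider the graph with vertex set $\{0,\dots,m\} \times [D]$ in which all pairs of vertices in consecutive layers are adjacent.
Its root is $o = (0,1)$.
Let $\nu$ be the law that gives mass $1/(nD)$ to each edge, and the remaining mass $1 - mD/n \geq 1/2$ to a blank symbol $*$.
A path is \emph{isolated} in a sequence of edges and blanks if each of its edges occurs exactly once, and no other term of the sequence touches its vertices.

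\begin{lemma}[A hidden path]
  \label{lem:path}
  For every $j \in [D]$, there is an exchangeable, $k$-wise independent sequence $\zeta_1,\dots,\zeta_n$ with marginal $\nu$ in which, with probability at least $400^{-m}$, some path of length $m$ from $o$ to $(m,j)$ is isolated.
\end{lemma}

\begin{proof}
  There are $D^{m-1}$ such paths $\gamma$, with edges denoted $\gamma_1,\dots,\gamma_m$.
  For an injection $\iota : [m] \to [n]$ and a set $T \subset [m]$, define a product measure $Q_{\gamma,\iota,T}$ on sequences as follows.
  Its factor at position $\iota(\ell)$ is $\delta_{\gamma_\ell}$ if $\ell \in T$, and $\delta_*$ if $\ell \notin T$.
  Every other factor is the restriction of $\nu$, not renormalized, to the blank and the edges that avoid the vertices of $\gamma$.
  Set
  \begin{equation*}
    Q_T = \frac{1}{D^{m-1} n^m} \sum_{\gamma,\iota} Q_{\gamma,\iota,T} \, ,
    \qquad
    Q = \nu^{\otimes n} + 3^{-m} \sum_{T \subset [m]} (-1)^{m-|T|} Q_T \, .
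  \end{equation*}
  For fixed $(\gamma,\iota)$, the alternating sum over $T$ is a product measure with $k+1$ factors $\delta_{\gamma_\ell} - \delta_*$ of total mass zero.
  Hence $Q$ and $\nu^{\otimes n}$ have the same marginals on any $k$ positions.
  Moreover, $Q$ is invariant under permutations.

  To see that $Q$ is nonnegative, fix $T \neq [m]$ and a sequence $z$, and count the pairs $(\gamma,\iota)$ with $Q_{\gamma,\iota,T}(z) > 0$.
  Deleting the edges $\gamma_\ell$ with $\ell \notin T$ cuts $\gamma$ into $m - |T| + 1 \geq 2$ pieces.
  Each piece is a connected component, possibly a single vertex, of the graph whose edges are listed in $z$.
  The first and last pieces are the components of $o$ and $(m,j)$.
  Every other piece is determined by its first vertex, whose layer is fixed by $T$.
  So there are at most $D^{m-|T|-1}$ choices for $\gamma$.
  The restriction of $\iota$ to $T$ is then determined, which leaves at most $n^{m-|T|}$ choices for $\iota$.
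  Each pair has $Q_{\gamma,\iota,T}(z) \leq (nD)^{|T|} 2^{m-|T|} \nu^{\otimes n}(z)$.
  Therefore $Q_T \leq 2^{m-|T|} \nu^{\otimes n}$, and summing over $T \neq [m]$ gives $Q \geq 3^{-m} Q_{[m]} \geq 0$.

  The measure $Q_{[m]}$ is supported on sequences with an isolated path from $o$ to $(m,j)$.
  The edges that touch a given path have $\nu$-mass at most $2m/n \leq 1/2$.
  So $Q_{[m]}$ has total mass at least $2^{-m}(1 - 2m/n)^n \geq (2e^4)^{-m}$.
  We conclude since $6e^4 \leq 400$.
\end{proof}

The law of any $k$ terms of $\zeta$ does not depend on the target $j$.
We can therefore aim the path at a missing coordinate and still keep $k$-wise independence.

\begin{theorem}
  \label{thm:lower}
  For all integers $n, k \geq 1$, there exist a law $P$ in dimension $d \leq n$, with $\norm{X} \leq 1$, $Y = \ip{\theta^*}{X}$ and $\norm{\theta^*} = 1$, and an exchangeable $k$-wise independent sample from $P$, with the following property.
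  With probability at least $0.9$, simultaneously for all $\lambda > 0$,
  \begin{equation}
    \label{eq:lower}
    \exc(\wh\theta_\lambda) \geq \frac 1n \max\Big\{ c \, n^{1/(k+2)^2} , \ \Big( \frac{c}{1+\lambda n} \Big)^{2k+2} n^{2/(k+2)} \Big\} \, .
  \end{equation}
\end{theorem}

\begin{proof}
  \emph{Parameters.}
  Let $\omega = n^{1/(k+2)^2}$, so that $n^{2/(k+2)} = \omega^{2k+4}$.
  Let $m = k+1$ and $q = 10 \cdot 400^m$.
  For an integer $h \geq 1$, put $s = m^2 h^2$ and $D = (1000\sqrt s)^k$.
  Since $200 q^2 m \, 1000^k \leq C^{k+2}$, there is a universal $c_0 \in (0,1)$ such that
  \begin{equation}
    \label{eq:room}
    s \leq c_0 \, \omega^{2k+4} \quad \Longrightarrow \quad n \geq 200 \, q^2 m D s \, .
  \end{equation}
  Let $c_1 \in (0,1)$ be a small universal constant, and suppose first that $\kappa := c_1\omega \geq 1$.
  If $c_1$ is small enough, then $c_0\omega^{2k+4} \geq m^2$.
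  Take the largest $h$ with $s \leq c_0\omega^{2k+4}$, so that $s \geq c_0\omega^{2k+4}/4$.
  By~\eqref{eq:room}, Lemmas~\ref{lem:missing} and~\ref{lem:path} apply.

  \emph{The sample.}
  We build $q$ independent copies, indexed by $a \in [q]$, of the following system.
  Draw independent sequences $\xi^{a,1},\dots,\xi^{a,D}$ from Lemma~\ref{lem:missing}.
  Let $j_a$ be the first $j$ with $\xi^{a,j} = 0$, or $j_a = 1$ if there is none.
  Given these sequences, draw $\zeta^a$ from Lemma~\ref{lem:path} with target $j_a$.

  Let $U_i$ be the row made of the $i$-th terms of all the sequences $\xi^{a,j}$ and $\zeta^a$.
  Given all other sequences, any $k$ terms of $\zeta^a$ have law $\nu^{\otimes k}$.
  Hence the rows are $k$-wise independent and identically distributed, with independent entries.
  They are also exchangeable.
  Call an entry \emph{active} if it is a $1$ or an edge.
  By~\eqref{eq:room}, the expected number of active entries in a row is
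  \begin{equation*}
    \alpha = \frac{qD(s+m)}{n} \leq \frac{1}{100\, qm} \, .
  \end{equation*}
  Take an orthonormal basis made of a vector $e_0$ and one vector $e_{a,v}$ for each copy $a$ and vertex $v$.
  The dimension is $1 + q(m+1)D \leq n$.
  Define
  \begin{equation*}
    X_i =
    \begin{cases}
      e_{a,(m,j)} & \text{if the only active entry of $U_i$ is $\xi_i^{a,j}$,} \\
      (e_{a,v} - e_{a,w})/\sqrt 2 & \text{if the only active entry of $U_i$ is $\zeta_i^a = (v,w)$,} \\
      \sqrt{\kappa/n} \; e_0 & \text{otherwise,}
    \end{cases}
  \end{equation*}
  and let $\theta^* = (e_0 + q^{-1/2} \sum_a e_{a,o})/\sqrt 2$.

  \emph{The event.}
  Say that copy $a$ \emph{succeeds} if $\xi^{a,j_a} = 0$ and $\zeta^a$ has an isolated path of length $m$ from $o$ to $(m,j_a)$.
  This has probability at least $(1 - e^{-1}) 400^{-m} \geq 5/q$.
  So some copy succeeds with probability at least $1 - e^{-5}$.
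  Given that copy $a$ succeeds, and given all sequences other than $\zeta^a$, the $m$ rows that carry its path form a uniformly random subset of $[n]$.
  The probability that copy $a$ succeeds and one of these rows has a second active entry is thus at most $m\alpha$.
  Therefore, with probability at least $1 - e^{-5} - qm\alpha \geq 0.9$, some copy has a path from the root to the last layer such that each of its edges gives exactly one covariate, and all other covariates vanish on its vertices.
  We work on this event.

  \emph{The error.}
  Let $\mu = \lambda n > 0$ and $u = \theta^* - \wh\theta_\lambda$, so that $(W+\mu) u = \mu\theta^*$.
  The coordinates $u_0,\dots,u_m$ of $u$ along the path satisfy
  \begin{equation*}
    \mu u_\ell + \frac 12 \sum_{\ell' \,:\, |\ell' - \ell| = 1} (u_\ell - u_{\ell'}) = \frac{\mu}{\sqrt{2q}} \, \mathbf 1(\ell = 0) \, ,
  \end{equation*}
  where $\ell, \ell'$ range over $\{0,\dots,m\}$.
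  The equation at a smallest coordinate shows that all $u_\ell$ are nonnegative.
  It follows that $u_\ell \geq u_{\ell-1}/(2+2\mu)$ for $\ell \geq 1$.
  Summing the equations gives $\sum_\ell u_\ell = (2q)^{-1/2}$.
  Starting from a largest coordinate, we obtain
  \begin{equation*}
    u_m \geq (2q)^{-1/2} (m+1)^{-1} (2+2\mu)^{-m} \, .
  \end{equation*}
  Under $P$, each vector $e_{a,(m,j)}$ has probability at least $(1-\alpha) s/n \geq s/(2n)$.
  Hence
  \begin{equation}
    \label{eq:path-bound}
    n \, \exc(\wh\theta_\lambda) \geq \frac{s u_m^2}{2} \geq \Big( \frac{c_2}{1+\mu} \Big)^{2k+2} \omega^{2k+4} \, ,
  \end{equation}
  where the universal constant $c_2$ does not depend on $c_1$.
  Choose $c_1 \leq c_2/2$.
  If $\mu \leq \kappa$, then $1 + \mu \leq c_2\omega$, and the right-hand side of~\eqref{eq:path-bound} is at least $\omega^2 \geq \omega$.
  If $\mu \geq \kappa$, we use instead that $e_0$ is an eigenvector of $W$ with eigenvalue at most $\kappa$.
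  This gives $\ip{u}{e_0}^2 \geq 1/8$, so $n\,\exc(\wh\theta_\lambda) \geq (1-\alpha)\kappa/8 \geq c_1\omega/16$.
  Thus~\eqref{eq:lower} holds with $c = c_1^2/100$.

  Finally, suppose that $c_1\omega < 1$.
  With the same $c$, the right-hand side of~\eqref{eq:lower} is then at most $1/(100n)$.
  Take $d = 1$, $\theta^* = 1$, and i.i.d.\ Bernoulli covariates with mean $1/(100n)$.
  With probability at least $0.99$ they all vanish, and then $\exc(\wh\theta_\lambda) = 1/(100n)$ for all $\lambda$.
\end{proof}

We can now compare the two theorems.
Let $k_*(n,\mu)$ be the smallest $k \geq 1$ such that, at $\lambda = \mu R^2/n$, the bound~\eqref{eq:mr} holds within a factor $2$ in every dimension, for every $P$ satisfying Assumptions~\ref{ass:wellspec} and~\ref{ass:bounded} and every $k$-wise independent sample.

\begin{corollary}
  \label{cor:threshold}
  For $n \geq 3$ and $1 \leq \mu \leq n$,
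  \begin{equation*}
    c \sqrt{\frac{\log n}{\log(e\mu)}} \leq k_*(n,\mu) \leq C \sqrt{\log n} \, (\log\log n)^{3/2} \, .
  \end{equation*}
  If in addition $\mu \geq \log n$, then $k_*(n,\mu)$ is within universal constant factors of $\sqrt{\log n/\log\mu}$.
\end{corollary}

\begin{proof}
  The upper bounds follow from Theorem~\ref{thm:upper}.
  For the law in Theorem~\ref{thm:lower}, we have $\sigma = 0$ and $\A_\lambda \leq \mu/n$.
  So $k = k_*(n,\mu)$ must satisfy $0.9\,(c/(2\mu))^{2k+2} n^{2/(k+2)} \leq 8\mu$.
  Taking logarithms gives $\log n \leq C k^2 \log(e\mu)$.
\end{proof}

Without the path, the same construction shows that matrix concentration fails for much larger values of $k$.

\begin{proposition}
  \label{prop:rudelson}
  Let $k \geq 1$ and $(k+1)^2 \leq c\, n^{2/(k+2)}$.
  There is a $k$-wise independent design with $\norm{X} \leq 1$ such that, with probability at least $0.9$, some unit vector $v$ satisfies $\wh\Sigma_n v = 0$ and $\ip{\Sigma v}{v} \geq c\, n^{2/(k+2)}/n$.
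\end{proposition}

\begin{proof}
  Take $c = c_0/8$, and choose $h$, $s$ and $D$ as in the proof of Theorem~\ref{thm:lower}.
  Draw $3D$ independent sequences $\xi^j$ from Lemma~\ref{lem:missing}.
  Let $X_i = e_j$ if $j$ is the only index with $\xi_i^j = 1$, and $X_i = 0$ if there is no such $j$.
  By~\eqref{eq:room}, $\ip{\Sigma e_j}{e_j} \geq s/(2n)$ for every $j$.
  With probability at least $1 - e^{-3}$ some $\xi^j$ vanishes, and we take $v = e_j$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph*{Comments on the bounds~\eqref{eq:upper} and~\eqref{eq:lower}.}
Consider noiseless problems with $R = \norm{\theta^*} = 1$.
For an i.i.d.\ sample and $\lambda = 1/n$, the bound~\eqref{eq:mr} is at most $4/n$.
Under condition~(i) of Theorem~\ref{thm:upper}, it becomes $(4+o(1))/n$.
If $k = o(\sqrt{\log n})$, then $n^{1/(k+2)^2} \to \infty$, and Theorem~\ref{thm:lower} excludes any bound of order $1/n$.
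Since~\eqref{eq:lower} holds for all $\lambda$ at once, neither cross-validation nor any other choice of $\lambda$ helps.
The sample in Theorem~\ref{thm:lower} is exchangeable, so the exchangeability used in~\cite{mourtada2022elementary} does have to include the test point.

Analyses by matrix concentration rest on an inequality $\Sigma \mleq C(\wh\Sigma_n + \lambda)$.
By Proposition~\ref{prop:rudelson}, guaranteeing it with probability $1/2$ at $\lambda = (\log n)^{O(1)}/n$ requires $k$ to be at least of order $\log n/\log\log n$.
When $k = (\log n)^{1/2+o(1)}$, it can fail by a factor $\exp((\log n)^{1/2-o(1)})$.
Our proof does use a matrix moment inequality, in Lemma~\ref{lem:crude}, and it pays a factor of this size.
However, that factor only multiplies the remainder $\eta$, which is smaller still.

The results have three limitations.
First, for $1 \leq \mu < \log n$ the bounds of Corollary~\ref{cor:threshold} differ by a factor of order at most $(\log\log n)^2$.
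If the second inequality in~\eqref{eq:leave-out} held without the logarithm, the same proof would show that $k_*(n,1)$ has order exactly $\sqrt{\log n}$; we do not know whether it does.
Second, Theorem~\ref{thm:upper} does not cover $\lambda < R^2/n$.
Third, Theorem~\ref{thm:lower} concerns ridge regression, and is not a minimax bound over all estimators.

\paragraph*{Related work and origin of the arguments.}
For i.i.d.\ samples, ridge regression is analyzed through concentration of the covariance matrix in~\cite{caponnetto2007optimal,hsu2014ridge}.
Bounds without logarithms at $\lambda$ of order $R^2/n$ are proved in~\cite{mourtada2022elementary} and, by average stability, in~\cite{vaskevicius2023suboptimality}.
The latter paper also uses unobserved coordinates to obtain a lower bound for constrained least squares.
Dependent samples have been studied under mixing-type conditions, for instance in~\cite{steinwart2009dependent,blanchard2019concentration}.
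Such conditions do not follow from $k$-wise independence, under which $k$ observations may determine all the others.

The closest work on limited independence that we know of is by Doron, Murtagh, Vadhan and Zuckerman~\cite{doron2020spectral}.
They show by trace moments that $k$-wise independent edge sampling yields spectral sparsifiers of $n$-vertex graphs with an overhead of about $n^{2/k}$, and they give lower bounds from graphs of large girth.
Lemma~\ref{lem:crude} follows their method, and Proposition~\ref{prop:rudelson} is an analogue of their lower bound.
For spectral approximation, the threshold is thus close to $\log n$.
The point of the present note is that the threshold for prediction is close to its square root.
The largest probability that $k$-wise independent bits all take a given value is studied in~\cite{benjamini2012kwise,peled2011maximal}, and $k$-wise independent random graphs with atypical properties are constructed in~\cite{alon2008kwise}.

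Low-degree approximation is a standard way to handle limited independence; see~\cite{bazzi2009polylog,braverman2010polylog}.
The link between iterated differences and the Hoeffding decomposition comes from work on the jackknife~\cite{efron1981jackknife,houdre1997iterated}.
Inductive energy estimates for iterated differences, with a factorial loss as in the first inequality of~\eqref{eq:leave-out}, appear in stochastic homogenization~\cite{duerinckx2022gevrey}.
The count of clusters in Lemma~\ref{lem:leave-out} combines the perceptron bound~\cite{novikoff1962convergence} with the idea of enclosing a set in a container determined by a few of its elements~\cite{kleitman1982number}.
To our knowledge, the second inequality of~\eqref{eq:leave-out} is new.

\appendix
\section{Hoeffding decomposition and trace moments}
\label{sec:appendix}

This appendix collects two standard tools used in Section~\ref{sec:upper}.

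Let $Z_1,\dots,Z_n$ be i.i.d., and let $g$ be a square-integrable function of them with values in $\R^d$.
The operators $\E_i$ are commuting orthogonal projections.
Hence $g$ is the sum of the functions
\begin{equation*}
  g_J = \prod_{i \in J} (1 - \E_i) \prod_{i \notin J} \E_i \; g \, , \qquad J \subset [n] \, ,
\end{equation*}
and $g_J$ involves only $(Z_i)_{i \in J}$.
We fix measurable versions of these functions, so that they can be evaluated on any sample.
They are orthogonal for the form $\E\ip{A\,\cdot}{\cdot}$, for every deterministic $A \mgeq 0$.
The Hoeffding decomposition of $g$ is $\sum_j g_j$, where $g_j = \sum_{|J| = j} g_J$.
The term $g_j$ has degree at most $j$, and is orthogonal to all functions of degree at most $j-1$.
Since $\prod_{i \in I} (1 - \E_i) g = \sum_{J \supset I} g_J$,
\begin{equation}
  \label{eq:hoeffding}
  \sum_{|I| = \ell} \E \Big\| \prod_{i \in I} (1 - \E_i) g \Big\|_A^2 = \sum_{j} \binom{j}{\ell} \E\norm{g_j}_A^2 \, .
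\end{equation}

The second tool is a moment form of the matrix Bernstein inequality.

\begin{lemma}
  \label{lem:trace}
  Let $X_1,\dots,X_N$ be i.i.d.\ with $\norm{X_j} \leq 1$, and let $S = N\Sigma$.
  Let $r \geq 1$ be an integer and $t \geq r$.
  Then $\Delta = (S+t)^{-1/2} (\sum_j X_j X_j^\top - S) (S+t)^{-1/2}$ satisfies $\E\tr(\Delta^{2r}) \leq N (4er/t)^r$.
\end{lemma}

\begin{proof}
  Write $\Delta = \sum_j \Delta_j$, where $\Delta_j = a_j a_j^\top - \E[a_j a_j^\top]$ and $a_j = (S+t)^{-1/2} X_j$.
  Then $\opnorm{\Delta_j} \leq 1/t$, and $V = \sum_j \E\Delta_j^2 \mleq t^{-1} S(S+t)^{-1}$.
  In particular, $\opnorm{V} \leq 1/t$ and $\tr(V) \leq N/t^2$.
  Let $z = \pm\sqrt{rt}$, so that $|z| \leq t$.
  Since $e^x \leq 1 + x + x^2$ on $[-1,1]$, we have $\log \E e^{z\Delta_j} \mleq z^2 \E\Delta_j^2$.
  For independent symmetric matrices, \cite[Lemma~3.4]{tropp2012user} states that $\E\tr \exp(z \sum_j \Delta_j) \leq \tr\exp(\sum_j \log \E e^{z\Delta_j})$.
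  The right-hand side is at most $\tr\, e^{z^2 V}$.
  Averaging over the two signs of $z$,
  \begin{equation*}
    \frac{(rt)^r}{(2r)!} \, \E\tr(\Delta^{2r})
    \leq \E\tr\big( \cosh(z\Delta) - 1 \big)
    \leq \tr\big( e^{z^2 V} - 1 \big)
    \leq e^r z^2 \tr(V) \leq e^r N \, .
  \end{equation*}
  The claim follows from $(2r)! \leq (2r)^{2r}$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{alon2008kwise}
N.~Alon and A.~Nussboim.
\newblock $k$-wise independent random graphs.
\newblock In {\em Proc.\ FOCS}, 2008.

\bibitem{bazzi2009polylog}
L.~Bazzi.
\newblock Polylogarithmic independence can fool {DNF} formulas.
\newblock {\em SIAM J.\ Comput.}, 38(6), 2009.

\bibitem{benjamini2012kwise}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled.
\newblock On $k$-wise independent distributions and {B}oolean functions.
\newblock arXiv:1201.3261, 2012.

\bibitem{blanchard2019concentration}
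G.~Blanchard and O.~Zadorozhnyi.
\newblock Concentration of weakly dependent {B}anach-valued sums and applications to statistical learning methods.
\newblock {\em Bernoulli}, 25(4B), 2019.

\bibitem{braverman2010polylog}
M.~Braverman.
\newblock Polylogarithmic independence fools $\mathrm{AC}^0$ circuits.
\newblock {\em J.\ ACM}, 57(5), 2010.

\bibitem{caponnetto2007optimal}
A.~Caponnetto and E.~De~Vito.
\newblock Optimal rates for the regularized least-squares algorithm.
\newblock {\em Found.\ Comput.\ Math.}, 7(3), 2007.

\bibitem{doron2020spectral}
D.~Doron, J.~Murtagh, S.~Vadhan, and D.~Zuckerman.
\newblock Spectral sparsification via bounded-independence sampling.
\newblock In {\em Proc.\ ICALP}, 2020. arXiv:2002.11237.

\bibitem{duerinckx2022gevrey}
M.~Duerinckx and A.~Gloria.
\newblock A short proof of {G}evrey regularity for homogenized coefficients of the {P}oisson point process.
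\newblock {\em C.\ R.\ Math.}, 360, 2022.

\bibitem{efron1981jackknife}
B.~Efron and C.~Stein.
\newblock The jackknife estimate of variance.
\newblock {\em Ann.\ Statist.}, 9(3), 1981.

\bibitem{houdre1997iterated}
C.~Houdr\'e.
\newblock The iterated jackknife estimate of variance.
\newblock {\em Statist.\ Probab.\ Lett.}, 35(2), 1997.

\bibitem{hsu2014ridge}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock Random design analysis of ridge regression.
\newblock {\em Found.\ Comput.\ Math.}, 14(3), 2014.

\bibitem{kleitman1982number}
D.~J. Kleitman and K.~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Math.}, 41(2), 1982.

\bibitem{mourtada2022elementary}
J.~Mourtada and L.~Rosasco.
\newblock An elementary analysis of ridge regression with random design.
\newblock {\em C.\ R.\ Math.}, 360, 2022. arXiv:2203.08564.

\bibitem{novikoff1962convergence}
A.~B.~J. Novikoff.
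\newblock On convergence proofs on perceptrons.
\newblock In {\em Proc.\ Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{peled2011maximal}
R.~Peled, A.~Yadin, and A.~Yehudayoff.
\newblock The maximal probability that $k$-wise independent bits are all 1.
\newblock {\em Random Structures Algorithms}, 38(4), 2011. arXiv:0801.0059.

\bibitem{rudelson1999random}
M.~Rudelson.
\newblock Random vectors in the isotropic position.
\newblock {\em J.\ Funct.\ Anal.}, 164(1), 1999.

\bibitem{steinwart2009dependent}
I.~Steinwart, D.~Hush, and C.~Scovel.
\newblock Learning from dependent observations.
\newblock {\em J.\ Multivariate Anal.}, 100(1), 2009.

\bibitem{tropp2012user}
J.~A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Found.\ Comput.\ Math.}, 12(4), 2012.

\bibitem{vaskevicius2023suboptimality}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy.
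\newblock Suboptimality of constrained least squares and improvements via non-linear predictors.
\newblock {\em Bernoulli}, 29(1), 2023. arXiv:2009.09304.

\end{thebibliography}
}

\end{document}
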